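# Optimal Profile Reconstruction from Tagged Private Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

The *profile* of a histogram with $d$ counts in $\{0,\dots,n\}$ lists, for each $t$, the fraction of counts equal to $t$. Wu and Pagh (ICML '24) reconstruct it from a histogram with discrete Laplace noise. For $\varepsilon\le1$ they obtain $\ell_2$ error $O(\varepsilon^{-2}/\sqrt d)$ and $\ell_\infty$ error about $\varepsilon^{-3/2}\sqrt{\log(n)/d}$, and they leave a gap in the dependence on $\varepsilon$. We show that two extra bits per item, which depend on the noise but not on the data, reduce the $\ell_1$, $\ell_2$ and $\ell_\infty$ errors by a factor of order $\varepsilon^{-1/2}$, with no loss in running time. For large $d$, the new errors are optimal among all updatable $\varepsilon$-differentially private sketches, simultaneously in $d$, $n$, $\varepsilon$ and the failure probability. We also prove that no post-processing of the plain discrete Laplace histogram attains them.

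## 1 Introduction

The *profile* of a data set records which fraction $f[t]$ of the items occur exactly $t$ times. It determines every symmetric function of the histogram, such as the number of distinct items or the entropy. We ask how well $f$ can be approximated in $\ell_p$ norm from a summary that is differentially private and can be updated when counts change.

**Streaming algorithms.** Datar and Muthukrishnan (2002) estimate the profile from a sample of the items, and Chen, Indyk and Woodruff (2024) give space-optimal algorithms. Like Wu and Pagh (2024), we assume that any sampling has already taken place, and we let $d$ be the number of retained items.

**Differentially private algorithms.** With a trusted curator, releasing the profile, or equivalently the sorted histogram, has been studied by Hay et al. (2010), Suresh (2019) and Manurangsi (2022), among others. Their releases are not designed to support updates.

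**Differentially private distributed/streaming algorithms.** Dwork et al. (2010) maintain noisy counters and undo the noise by linear programming. Ghazi et al. (2022) debias threshold functions of a discrete Laplace histogram to recover the sorted histogram.

Wu and Pagh (2024) recover the profile from the same histogram in $O(d+n\log n)$ time, with the errors listed in Table 1. They observe that their factor $\varepsilon^{-3/2}$ in $\ell_\infty$ exceeds the $\Omega(1/\varepsilon)$ error of a single counter. They also prove an $\Omega(e^{-c\varepsilon}/\sqrt d)$ lower bound for updatable sketches, under a sensitivity assumption on the reconstruction algorithm.

Most recently, Hillebrand et al. (2026) gave a three-point formula that debiases general functions of a discrete Laplace count. They show that it has minimum variance among unbiased estimators and apply it to profiles. These last three works all keep the noise fixed and improve only the post-processing.

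### 1.1 Our contributions

We change the sketch itself. Let $\eta\in(0,1)$ be the failure probability, let $w$ be the largest power of two not exceeding $\max\{1,1/\varepsilon\}$, and put

$$
m=\min\{n,w\},\qquad L=\ln\frac e\eta,\qquad \gamma=\frac{e^\varepsilon}{(e^\varepsilon-1)^2},\qquad \sigma=\sqrt{\gamma/d}.
$$

Thus $\sigma=\Theta(1/(\varepsilon\sqrt d))$ for $\varepsilon\le1$, and $\sigma=\Theta(e^{-\varepsilon/2}/\sqrt d)$ for $\varepsilon>1$. Define

$$
\omega_1=\sqrt{m(n+L)},\qquad \omega_2=\sqrt{m+L},\qquad \omega_\infty=\sqrt{\ln m+L}.
$$

Finally, let $S=\sum_{b\ge0}\sqrt{F_b}$, where $F_b$ is the fraction of counts in $[bw,(b+1)w)$.

**Theorem 1.1.** *For every $\varepsilon>0$ there is an updatable $\varepsilon$-DP sketch that stores one integer counter and at most two further bits per item, and updates a count in $O(1)$ time. From the sketch, an estimate $r$ can be computed in $O(d+n\log(2m))$ time. With probability at least $1-\eta$, the errors $\mathrm{Err}_p=\|r-f\|_p$ satisfy, simultaneously for $p=1,2,\infty$,*

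$$
\mathrm{Err}_p=O(\sigma\omega_p+L/d),\qquad\text{and moreover}\qquad \mathrm{Err}_1=O\big(\sigma(mS+\sqrt{mL})+L/d\big).
$$

*The term $L/d$ can be omitted if $\varepsilon\le1$ or $d\ge e^\varepsilon L$.*

The next theorem shows that $\sigma\omega_p$ is the optimal error. It needs no sensitivity assumption.

**Theorem 1.2.** *There is a universal constant $c>0$ with the following property. Let $\varepsilon>0$, $n\ge9$, $\eta\le1/16$ and $p\in\{1,2,\infty\}$. Let $d$ be large enough that $\sigma\omega_p\le c\,e^{-\varepsilon}m^{1/p-1}$. Then for every updatable $\varepsilon$-DP sketch $\mathcal A$ and every algorithm $\mathcal R$, some $h\in[0..n]^d$ has*

$$
\Pr\big[\|\mathcal R(\mathcal A(h))-f\|_p>c\,\sigma\omega_p\big]>\eta .
$$

The hypothesis implies $d\ge e^\varepsilon L$, so the two theorems match up to a constant factor. For smaller $d$ they need not match; Section 5 bounds the remaining gap. Our last theorem shows that changing the sketch is necessary.

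**Theorem 1.3.** *Let $\varepsilon\le1$ and let $\mathcal A$ be the plain $\varepsilon$-DP discrete Laplace mechanism.*

1. *Errors $\mathrm{Err}_p=O(\sigma\omega_p/\sqrt\varepsilon)$ for $p=1,2,\infty$ are attainable with probability $1-\eta$, in $O(d+n)$ time.*
2. *If $n\ge9$, $\eta\le1/16$ and $\sigma\omega_p/\sqrt\varepsilon\le c\,m^{1/p-1}$, then every algorithm $\mathcal R$ has, on some input, $\ell_p$ error above $c\,\sigma\omega_p/\sqrt\varepsilon$ with probability greater than $\eta$.*

The estimator in part 1 is that of Hillebrand et al. (2026), followed by a projection. We contribute only its analysis.

| | Wu and Pagh (2024) | Optimum for plain Laplace | Optimum for updatable sketches |
|---|---|---|---|
| $\ell_1$ | $\varepsilon^{-2}\sqrt n$ | $\varepsilon^{-2}\sqrt n$ | $\varepsilon^{-3/2}\sqrt n$ |
| $\ell_2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ |
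| $\ell_\infty$ | $\varepsilon^{-3/2}\sqrt{\ln n}$ | $\varepsilon^{-3/2}\sqrt{\ln(2/\varepsilon)}$ | $\varepsilon^{-1}\sqrt{\ln(2/\varepsilon)}$ |

*Table 1: Order of the worst-case error multiplied by $\sqrt d$, for $\varepsilon\le1$, $n\ge\max\{9,1/\varepsilon\}$, constant $\eta\le1/16$ and large $d$.*

### 1.2 Technical overview

Adding noise convolves the profile with the noise distribution. The discrete Laplace distribution is smooth and damps high frequencies by a factor $\varepsilon^2$. Privacy does not require such smoothness: probabilities may fluctuate by a factor $1\pm\Theta(\varepsilon)$ from one integer to the next.

We use this freedom by attaching to each counter a slightly biased sign. Its bias, as a function of the noise, follows one of two Golay complementary sequences. Correlating the signs with the same sequences cancels every cross term and gives an unbiased estimate of the profile. Complementary sequences are a classical tool for pulse compression (Golay, 1961; Budišin, 1991). Encoding a value by one biased sign is the idea behind Hadamard response in local privacy and its block version (Acharya et al., 2019; 2020). Here the sign encodes the *noise*, so updates never change it.

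For the lower bound we follow Wu and Pagh in splitting the histogram between two parties. As in McGregor et al. (2010), we use that each coordinate of a product input stays unpredictable given a private message. We then hide the profile in the correlation between the two shares, and bound the information about it one coordinate at a time. This resembles arguments for correlation estimation (Hadar et al., 2019) and local privacy (Duchi et al., 2018). Earlier bounds for pan-private distinct counting, in unnormalized form, are $\Omega(\sqrt d)$ (Mir et al., 2011) and $\Omega(\sqrt{d/\varepsilon})$ (Balcer et al., 2021).

## 2 Problem Description

A *histogram* is a vector $h\in[0..n]^d$, where $[0..n]=\{0,\dots,n\}$ and $n\ge1$. As in the lower bound of Wu and Pagh, $n$ bounds each individual count. The *profile* of $h$ is $f=\frac1d\sum_{\ell=1}^d e_{h[\ell]}$, where $e_t$ is the $t$-th unit vector of $\mathbb R^{[0..n]}$.

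**Definition 2.1** (Dwork et al., 2006; Wu and Pagh, 2024). A randomized algorithm $\mathcal A$ on histograms is *$\varepsilon$-DP* if $\Pr[\mathcal A(h)\in E]\le e^\varepsilon\Pr[\mathcal A(h')\in E]$ for all events $E$ and all $h,h'$ with $\|h-h'\|_1\le1$. It is *updatable* if there is a randomized algorithm $\mathcal U$ such that $\mathcal U(\mathcal A(h),h')$ is distributed as $\mathcal A(h+h')$ whenever $h$, $h'$ and $h+h'$ are histograms.

**Discrete Laplace Mechanism.** This mechanism outputs $y_\ell=h[\ell]+Z_\ell$, where the $Z_\ell$ are independent with distribution

$$
\mu_\varepsilon(z)=\tanh(\varepsilon/2)\,e^{-\varepsilon|z|},\qquad z\in\mathbb Z.
$$

It is $\varepsilon$-DP (Ghosh et al., 2009) and updatable.

All hidden constants are universal, and we have not optimized them. Running times count arithmetic operations.

## 3 Preliminaries

Write $\nabla^2g(z)=g(z+1)-2g(z)+g(z-1)$. The following identity is checked by substitution.

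**Fact 3.1** (Ghazi et al., 2022; Hillebrand et al., 2026). $\mu_\varepsilon(z)-\gamma\nabla^2\mu_\varepsilon(z)=\mathbf 1[z=0]$.

Define polynomials by $\Phi_0=\Psi_0=1$ and

$$
\Phi_{i+1}(x)=\Phi_i(x)+x^{2^i}\Psi_i(x),\qquad \Psi_{i+1}(x)=\Phi_i(x)-x^{2^i}\Psi_i(x).\tag{1}
$$

For $i=\log_2w$, let $a_0(z)$ and $a_1(z)$ be the coefficients of $x^z$ in $\Phi_i$ and $\Psi_i$. They are $\pm1$ on $[0..w-1]$ and zero elsewhere.

**Fact 3.2** (Golay, 1961; Rudin, 1959). *For every integer $k$,*

$$
\sum_{j\in\{0,1\}}\sum_za_j(z)a_j(z+k)=2w\cdot\mathbf 1[k=0].
$$

*Consequently $\sum_j\|a_j*x\|_2^2=2w\|x\|_2^2$ for every finitely supported sequence $x$.*

Indeed, each step of (1) doubles $\Phi_i(x)\Phi_i(1/x)+\Psi_i(x)\Psi_i(1/x)$. The probability inequalities we use are collected in Appendix A.

## 4 Near-linear Time Algorithm

Section 4.1 defines the sketch and Section 4.2 the estimator. Sections 4.3 and 4.4 analyze time and error, and Section 4.5 compares the result with that of Wu and Pagh.

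### 4.1 Tagging the Noise

For $\varepsilon>1$ our sketch is the plain discrete Laplace histogram. For $\varepsilon\le1$ we have $1/(2\varepsilon)<w\le1/\varepsilon$, and we set

$$
\beta_j(z)=\frac\varepsilon8\,e^{\varepsilon z/2}a_j(z),\qquad \kappa=\frac\varepsilon8\tanh\frac\varepsilon4 .
$$

By concavity, $\tanh(\varepsilon/4)\ge0.24\,\varepsilon$. Therefore

$$
|\beta_j(z)|\le\frac{\varepsilon\sqrt e}{8}\le\tanh\frac\varepsilon4,\qquad \mu_{\varepsilon/2}(z)\beta_j(z)=\kappa\,a_j(z),\qquad \kappa w\ge\frac\varepsilon{70}.\tag{2}
$$

> **Algorithm 1: Tagged Sketch** ($\varepsilon\le1$). Independently for each item $\ell$:
> 1. Draw $Z_\ell\sim\mu_{\varepsilon/2}$ and, independently, a uniform $j_\ell\in\{0,1\}$.
> 2. Draw $s_\ell\in\{-1,1\}$ with mean $\beta_{j_\ell}(Z_\ell)$.
> 3. Store $y_\ell=h[\ell]+Z_\ell$ and the *tag* $(j_\ell,s_\ell)$. Discard $Z_\ell$.

**Lemma 4.1.** *Algorithm 1 is updatable and $\varepsilon$-DP.*

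*Proof.* The triple $(Z_\ell,j_\ell,s_\ell)$ does not depend on $h$, so adding $h'$ to the counters is a valid update. Item $\ell$ produces $(y,j,s)$ with probability

$$
\tfrac14\,\mu_{\varepsilon/2}(y-h[\ell])\,\big(1+s\beta_j(y-h[\ell])\big).
$$

Changing $h[\ell]$ by one changes the Laplace term by a factor of at most $e^{\varepsilon/2}$. By (2), it changes the last term by a factor of at most $\frac{1+\tanh(\varepsilon/4)}{1-\tanh(\varepsilon/4)}=e^{\varepsilon/2}$. ∎

### 4.2 Estimating Profiles

Each item contributes a vector $v_\ell\in\mathbb R^{[0..n]}$, defined by

$$
v_\ell[t]=\frac{s_\ell\,a_{j_\ell}(y_\ell-t)}{\kappa w}\qquad\text{for the tagged sketch},\tag{3}
$$

$$
v_\ell[t]=(1+2\gamma)\mathbf 1[y_\ell=t]-\gamma\mathbf 1[|y_\ell-t|=1]\qquad\text{for the plain histogram}.\tag{4}
$$

**Lemma 4.2.** *In both cases $\mathbb E[v_\ell]=e_{h[\ell]}$.*

*Proof.* For (4) this is Fact 3.1. For (3), equation (2) and Fact 3.2 give

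$$
\mathbb E\,v_\ell[t]=\frac1{2\kappa w}\sum_{j,z}\mu_{\varepsilon/2}(z)\beta_j(z)\,a_j(z+h[\ell]-t)=\frac1{2w}\sum_{j,z}a_j(z)a_j(z+h[\ell]-t)=\mathbf 1[t=h[\ell]].\qquad∎
$$

> **Algorithm 2: Reconstruction.**
> 1. If the sketch is tagged and $d<\varepsilon^{-2}$, return $e_0$.
> 2. Compute $u=\frac1d\sum_\ell v_\ell$.
> 3. Return $r[t]=(u[t]-\zeta)_+$, with $\zeta$ chosen so that $\sum_tr[t]=1$.

**Rounding.** Step 3 is the Euclidean projection onto the probability simplex. The following lemma, proved in Appendix B, shows that it serves all three norms.

**Lemma 4.3.** $\|r-f\|_p\le2\|u-f\|_p$ *for $p=1,2,\infty$.*

### 4.3 Time Analysis

**Lemma 4.4.** *Algorithm 2 takes $O(d+n\log(2m))$ time on the tagged sketch and $O(d+n)$ time on the plain histogram.*

*Proof.* The projection takes $O(n)$ time (Brucker, 1984). The vectors (4) have at most three nonzero entries, which settles the plain case.

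For the tagged sketch, one pass over the items computes, for $j=0,1$,

$$
G_j(x)=\sum_{\ell:\ j_\ell=j,\ 0\le y_\ell<n+w}s_\ell\,x^{y_\ell}.
$$

With $i=\log_2w$, the number $\kappa wd\cdot u[t]$ is the coefficient of $x^t$ in $G_0(x)\Phi_i(1/x)+G_1(x)\Psi_i(1/x)$. By (1), these products need only $i$ rounds of shifts and additions. The total time is $O(d+(n+w)\log(2w))$.

If $n\ge w$, this is the claimed bound. If $n<w$, it is $O(d)$, because step 1 ensures $w\le\sqrt d$. ∎

### 4.4 Error Analysis

Let $g(z)=e^{-|z|/(4w)}$. We use two properties of the vectors $v_\ell$: for all $x\in\mathbb R^{[0..n]}$ and $p=1,2,\infty$,

$$
\operatorname{Var}\langle x,v_\ell\rangle\le d\tau^2\sum_{t=0}^nx[t]^2g(t-h[\ell]),\qquad \|v_\ell-e_{h[\ell]}\|_p\le b_p .\tag{5}
$$

**Lemma 4.5.** *Property (5) holds with the following parameters.*

1. *Tagged sketch: $\tau=O(\sigma)$ and $b_p=O(m^{1/p}/\varepsilon)$.*
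2. *Plain histogram, $\varepsilon\le1$: $\tau=O(\sigma/\sqrt\varepsilon)$ and $b_p=O(\varepsilon^{-2})$.*
3. *Plain histogram, $\varepsilon>1$: $\tau=O(\sigma)$ and $b_p=O(1)$.*

**Lemma 4.6.** *If the $v_\ell$ are independent, have means $e_{h[\ell]}$ and satisfy (5), then with probability at least $1-\eta$,*

$$
\begin{aligned}
\|u-f\|_1&=O\big(\tau(mS+\sqrt{mL})+b_1L/d\big),\\
\|u-f\|_2&=O\big(\tau\omega_2+b_2L/d\big),\\
\|u-f\|_\infty&=O\big(\tau\omega_\infty+b_\infty\omega_\infty^2/d\big).
\end{aligned}
$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 1.1 and of Theorem 1.3, part 1.* Privacy, updates and running time are covered above. At most $2n/m$ of the $F_b$ are nonzero, so $mS\le\sqrt{2mn}$ by Cauchy–Schwarz. By Lemmas 4.3, 4.5 and 4.6, it remains to bound the terms containing $b_p$. We use that $\omega_\infty^2\le mL$, and that $\mathrm{Err}_p\le2$ always holds.

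*Tagged sketch.* If $d<L/\varepsilon^2$, then $\sigma\sqrt L=\Omega(1)$ and all claims are trivial. This covers step 1 of Algorithm 2. Otherwise $d\ge mL$, and

$$
b_1L/d=O(\sigma\sqrt{mL}),\qquad b_2L/d=O(\sigma\sqrt L),\qquad b_\infty\omega_\infty^2/d=O(\sigma\omega_\infty).
$$

*Plain histogram, $\varepsilon\le1$.* The claims are trivial unless $d\ge L/\varepsilon^3$. In that case $\varepsilon d\ge mL$. For $\Gamma\in\{L,\omega_\infty^2\}$ this gives $\Gamma/(\varepsilon^2d)=O(\sigma\sqrt{\Gamma/\varepsilon})$.

*Plain histogram, $\varepsilon>1$.* Here $m=1$, so all three terms are $O(L/d)$. If $d\ge e^\varepsilon L$, then $L/d\le\sigma\sqrt L$, since $\gamma\ge e^{-\varepsilon}$. ∎

### 4.5 Comparison with Previous Approach

For $\varepsilon\le1$, the hypothesis of Wu and Pagh implies $n\ge1/\varepsilon$, so $m=\Theta(1/\varepsilon)$. Let $\eta\le1/2$. Each of their three bounds then exceeds ours by a factor $\Omega(\varepsilon^{-1/2})$. For $\ell_2$ and $\ell_\infty$ this is immediate.

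Their $\ell_1$ bound is instance dependent. It has order $\varepsilon^{-2}\big(\sum_t(\mathbb E\tilde f[t])^{1/2}+\sqrt L\big)/\sqrt d$, where $\tilde f$ is the profile of the noisy histogram. Since $\mathbb E\tilde f[t]=\Omega(\varepsilon F_b)$ for $t\in[bw,(b+1)w)$, the sum is $\Omega(S/\sqrt\varepsilon)$. Our bound has order $(\varepsilon^{-2}S+\varepsilon^{-3/2}\sqrt L)/\sqrt d$, so the improvement holds on every input.

For large $\varepsilon$ their bounds stay above $1/\sqrt d$, whereas our leading term decays as $e^{-\varepsilon/2}$. The counters of the tagged sketch still form a discrete Laplace histogram, with parameter $\varepsilon/2$, so other post-processing methods remain applicable.

## 5 Lower Bound

Fix $n\ge9$, $\eta\le1/16$, $p\in\{1,2,\infty\}$, an updatable $\varepsilon$-DP sketch $\mathcal A$ and a possibly randomized algorithm $\mathcal R$. Suppose that

$$
\Pr\big[\|\mathcal R(\mathcal A(h))-f\|_p\le\delta\big]\ge1-\eta\quad\text{for every }h\in[0..n]^d.\tag{6}
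$$

We bound $\delta$ from below, beginning with $\varepsilon\le1$.

**Hard Instances.** Let $k=\max\{1,\lfloor m/9\rfloor\}$ and $M=3k$. Let $K=\lfloor n/(9k)\rfloor$ if $p=1$, and $K=1$ otherwise. Put $N=kK$. Then $k=\Theta(m)$, $\varepsilon M\le3$ and $3MK\le n$. If $p=1$, then also $N=\Theta(n)$.

For $\theta\in[-\frac12,\frac12]^{K\times k}$, define a distribution $\varphi_\theta$ on $[0..K-1]\times\mathbb Z_M$ by

$$
\varphi_\theta(b,3i)=\varphi_\theta(b,3i+2)=\frac{1+\theta_{b,i}}{3N},\qquad \varphi_\theta(b,3i+1)=\frac{1-2\theta_{b,i}}{3N}\qquad(0\le i<k).
$$

Draw $d$ independent pairs $(B_\ell,H_\ell)\sim\varphi_\theta$. An *embedding* is a randomized rule, not depending on $\theta$, that turns these pairs into a histogram

$$
h[\ell]=3MB_\ell+J_\ell,\qquad J_\ell\in[0..3M-1],\qquad J_\ell\equiv H_\ell\pmod M.
$$

Let $P_\theta$ be the resulting law of $\mathcal R(\mathcal A(h))$. Call a finitely supported random parameter $\Theta$ *orthogonal* if the product of any two distinct coordinates has mean zero.

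**Lemma 5.1.** *Let $\varepsilon\le1$. There is an embedding such that every orthogonal $\Theta$ satisfies*

$$
\mathbb E_\Theta\,\mathrm{KL}(P_\Theta\|P_0)\le\frac{\mathbb E\|\Theta\|_2^2}{\tau^2k^2K}\tag{7}
$$

*with $\tau=c_1/(\varepsilon\sqrt d)$, for a universal $c_1>0$. For the plain discrete Laplace mechanism, one can take $\tau=c_1/(\varepsilon^{3/2}\sqrt d)$.*

*Proof.* We treat general sketches here and the Laplace mechanism in Appendix C.

> **Algorithm 3: Two-Party Protocol.**
> *Alice* holds $X$, where each $X_\ell$ is the sum of two independent uniform elements of $[0..M-1]$. She sends $T=\mathcal A(X)$.
> *Bob* holds $B$ and $Y$, where $Y_\ell=(H_\ell-X_\ell)\bmod M$. He outputs $\mathcal R(\mathcal U(T,Y+3MB))$.

The $X_\ell$ are independent of each other and of $(B,H)$. Setting $J_\ell=X_\ell+Y_\ell$ defines an embedding, and by updatability Bob's output has law $P_\theta$.

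*Reduction to one coordinate.* Bob's output is a post-processing of $T$ and the pairs $O_\ell=(B_\ell,Y_\ell)$. The law of $(X,T)$ does not depend on $\theta$. For $\theta=0$, the $O_\ell$ are independent, uniform and independent of $T$. Data processing, the chain rule and convexity therefore give

$$
\mathrm{KL}(P_\theta\|P_0)\le\sum_\ell\mathbb E\,\mathrm{KL}\big(\mathrm{law}(O_\ell\mid T,O_{<\ell})\,\|\,\mathrm{unif}\big)\le\sum_\ell\mathbb E\,\mathrm{KL}\big(\mathrm{law}(O_\ell\mid T,X_{<\ell})\,\|\,\mathrm{unif}\big).\tag{8}
$$

In the last step we condition additionally on $X_{<\ell}$. Given $X_{<\ell}$, the pairs $O_{<\ell}$ are independent of $(T,O_\ell)$ and can be dropped.

*The posterior is smooth.* Fix $T$ and $X_{<\ell}$, and let $\pi$ be the conditional law of $X_\ell\bmod M$. It does not depend on $\theta$. We claim that

$$
|\pi(x+1)-\pi(x)|=O(\varepsilon/M)\qquad\text{for all }x\in\mathbb Z_M.\tag{9}
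$$

Let $\Lambda$ be the triangular law of $X_\ell$. It is supported on $[0..2M-2]$ and is uniform modulo $M$. It satisfies $\Lambda(x)\le1/M$ and $|\Lambda(x+1)-\Lambda(x)|\le1/M^2$ on all of $\mathbb Z$.

The laws $\mathcal A(x)$ are mutually absolutely continuous, and the densities of neighboring inputs have ratio in $[e^{-\varepsilon},e^\varepsilon]$ almost everywhere. Averaging over the independent coordinates $X_{>\ell}$ preserves this ratio. Hence the posterior of $X_\ell$ is $\Lambda(x)\lambda(x)$, where $|\ln\lambda(x+1)-\ln\lambda(x)|\le\varepsilon$. Extend $\lambda$ by constants on both sides of the support.

Since $\sum_x\Lambda(x)\lambda(x)=1$, we have $|\ln\lambda|\le2\varepsilon M\le6$. Thus $|\lambda-1|=O(\varepsilon M)$ and $|\lambda(x+1)-\lambda(x)|=O(\varepsilon)$. The function $G=\Lambda\cdot(\lambda-1)$ then satisfies

$$
|G(x+1)-G(x)|\le M^{-2}\cdot O(\varepsilon M)+M^{-1}\cdot O(\varepsilon)=O(\varepsilon/M).
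$$

Now $\pi(x)-1/M=\sum_{x'\equiv x}G(x')$, and each residue class contains at most two nonzero increments of $G$. This proves (9).

*The information in one coordinate.* Given $T$ and $X_{<\ell}$, the variable $B_\ell$ is uniform, and

$$
\Pr[Y_\ell=y\mid B_\ell=b,T,X_{<\ell}]=\frac1M\Big(1+\sum_i\theta_{b,i}\nabla^2\pi(3i+1-y)\Big).
$$

Bound KL by $\chi^2$ and average over $\Theta$. The cross terms vanish by orthogonality. By (9), each summand of (8) then has average at most

$$
\frac1{KM}\sum_{b,y,i}\mathbb E[\Theta_{b,i}^2]\cdot O(\varepsilon/M)^2=O\Big(\frac{\varepsilon^2\,\mathbb E\|\Theta\|_2^2}{k^2K}\Big).
$$

Summing over the $d$ items gives (7). ∎

**From Information to Error.** Appendix C proves the next two lemmas. The first is a Fano-type argument. Its term $C/\sqrt d$ accounts for the difference between $\varphi_\theta$ and the realized profile. The second covers larger $\varepsilon$, where that term would dominate.

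**Lemma 5.2.** *There are universal $c_2,c_3,C>0$ such that, if (7) holds for all orthogonal $\Theta$ and $\tau\omega_p\le c_2m^{1/p-1}$, then $\delta\ge(c_3\tau-C/\sqrt d)\,\omega_p$.*

**Lemma 5.3.** *Let $\varepsilon>0$ and $q=e^{-\varepsilon}$. If $qd\ge64L$, then $\delta=\Omega(\sqrt{qL/d})$. If $p=1$ and $qd\ge128n$, then $\delta=\Omega(\sqrt{qn/d})$.*

*Proof of Theorem 1.2 and of Theorem 1.3, part 2.* Let $\varepsilon_0=\min\{1,c_1c_3/(2C)\}$.

For $\varepsilon\le\varepsilon_0$ and $c$ small, Lemmas 5.1 and 5.2 give $\delta\ge c_3\tau\omega_p/2$. This is $\Omega(\sigma\omega_p)$ in general and $\Omega(\sigma\omega_p/\sqrt\varepsilon)$ for the Laplace mechanism.

For $\varepsilon>\varepsilon_0$ we have $m=O(1)$ and $q\le\gamma=O(q)$. The hypothesis of either theorem gives $qd=\Omega(\omega_p^2/c^2)$. So Lemma 5.3 applies for small $c$ and yields $\delta=\Omega(\sigma\omega_p)$. In Theorem 1.3 the factor $\sqrt\varepsilon$ is now $\Theta(1)$.

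In each case the implied constant does not depend on $c$. For $c$ small enough, (6) therefore fails at the claimed value of $\delta$. ∎

We close with a comment on smaller $d$. Let $\varepsilon\le1$ and $\eta=1/16$, and let $\sigma$ be below a small constant. Restrict the inputs to $[0..n']^d$, for the largest $n'\le n$ that meets the hypothesis of Theorem 1.2. For $p=1,2,\infty$ this gives lower bounds of order

$$
\min\{1,\sigma\sqrt{mn}\},\qquad \min\{\sigma\sqrt m,\sqrt\sigma\},\qquad \sigma .
$$

Algorithm 2 also satisfies $\mathrm{Err}_2^2\le\mathrm{Err}_1\mathrm{Err}_\infty\le2\,\mathrm{Err}_\infty$. It therefore remains optimal in $\ell_1$. It is within factors $O(\ln^{1/4}(2m))$ and $O(\ln^{1/2}(2m))$ of optimal in $\ell_2$ and $\ell_\infty$. We do not close these logarithmic gaps.

## A Probability Inequalities

**Fact A.1** (Klein and Rio, 2005, Theorem 1.1(c), applied to the dual unit ball). *Let $\xi$ be a sum of independent centered random vectors, each of norm at most $b$, in a finite-dimensional normed space. Let $V=\sup_{\|x\|_*\le1}\operatorname{Var}\langle x,\xi\rangle$. For $z>0$,*

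$$
\Pr\big[\|\xi\|\ge\mathbb E\|\xi\|+z\big]\le\exp\Big(-\frac{z^2}{2(V+2b\,\mathbb E\|\xi\|)+3bz}\Big).
$$

*In particular, $\|\xi\|\le2\,\mathbb E\|\xi\|+\sqrt{2V\Gamma}+4b\Gamma$ with probability at least $1-e^{-\Gamma}$.*

**Fact A.2** (McDiarmid, 1989). *Suppose that changing any one of $d$ independent arguments changes a function by at most $b$. Then it exceeds its mean by more than $b\sqrt{d\Gamma/2}$ with probability at most $e^{-\Gamma}$.*

**Fact A.3** (Chernoff bound). *A binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.*

**Fact A.4.** *A sum of $\nu\ge16$ independent uniform signs is at least $\sqrt\nu/4$ with probability at least $1/4$.*

Indeed, the sum is symmetric, each of its values has probability at most $1/\sqrt\nu$, and at most $\sqrt\nu/4+1\le\sqrt\nu/2$ of its values lie in $(-\sqrt\nu/4,\sqrt\nu/4)$.

**Fact A.5.** *For every event $E$, $\ \mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2$.*

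This is data processing applied to the indicator of $E$.

## B Proofs for Section 4

*Proof of Lemma 4.3.* For $p=2$, projecting onto a convex set that contains $f$ does not increase the distance to $f$.

For $p=1$, both $r$ and $f$ sum to one, so $\|r-f\|_1=2\sum_t(r[t]-f[t])_+=2\sum_t(f[t]-r[t])_+$. If $\zeta\ge0$, then $(r-f)_+\le(u-f)_+$. If $\zeta<0$, then $(f-r)_+\le(f-u)_+$. Either inequality gives the claim.

For $p=\infty$, let $\Delta=\|u-f\|_\infty$. If $\zeta>\Delta$, then $\sum_tr[t]\le\sum_t(f[t]-\zeta+\Delta)_+<1$. If $\zeta<-\Delta$, then $r[t]>f[t]$ for all $t$. Both are impossible, so $|\zeta|\le\Delta$. Hence $|r[t]-f[t]|\le|u[t]-\zeta-f[t]|\le2\Delta$. ∎

*Proof of Lemma 4.5.* We omit the index $\ell$ and write $h$ for $h[\ell]$. The vector (3) has at most $2m$ nonzero entries, each of magnitude at most $70/\varepsilon$. The vector (4) has at most three, each of magnitude at most $1+2\gamma$. This gives the bounds on $b_p$. For the variances, extend $x$ by zeros to $\mathbb Z$.

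*Case 1.* Since $j$ is independent of $y$,

$$
\mathbb E\langle x,v\rangle^2=\frac1{2(\kappa w)^2}\sum_j\sum_y\mu_{\varepsilon/2}(y-h)\,(a_j*x)(y)^2 .
$$

Partition $\mathbb Z$ into intervals $I$ of $w$ consecutive integers. Let $x_I$ be the restriction of $x$ to $I^-=I-[0..w-1]$. On $I$ we have $a_j*x=a_j*x_I$, so Fact 3.2 gives

$$
\sum_j\sum_{y\in I}(a_j*x)(y)^2\le2w\|x_I\|_2^2 .
$$

For $y\in I$ and $t\in I^-$ we have $|y-t|<2w$. Hence

$$
\mu_{\varepsilon/2}(y-h)\le\tfrac\varepsilon4\,e^{\varepsilon w}e^{-\varepsilon|t-h|/2}\le\varepsilon\,g(t-h).
$$

Each $t$ lies in at most two of the sets $I^-$. Therefore

$$
\mathbb E\langle x,v\rangle^2\le\frac{2\varepsilon w}{(\kappa w)^2}\sum_tx[t]^2g(t-h).
$$

By (2), the prefactor is $O(\varepsilon^{-2})=O(\gamma)$.

*Case 2.* By Cauchy–Schwarz,

$$
\langle x,v\rangle^2\le3(1+2\gamma)^2\sum_{t:\,|t-y|\le1}x[t]^2.\tag{10}
$$

Also $\Pr[|t-y|\le1]=O(\varepsilon\,g(t-h))$. So we can take $d\tau^2=O(\gamma^2\varepsilon)=O(\gamma/\varepsilon)$.

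*Case 3.* Here $w=1$ and $\gamma<1$. Let $q=e^{-\varepsilon}$, and let $v^0$ be the value of $v$ when $Z=0$. Then

$$
\operatorname{Var}\langle x,v\rangle\le\mathbb E\langle x,v-v^0\rangle^2\le2\,\mathbb E\big[\mathbf 1[Z\ne0]\,(\langle x,v\rangle^2+\langle x,v^0\rangle^2)\big].
$$

Apply (10) to both squares. Up to a constant, the coefficient of $x[t]^2$ is

$$
\Pr[Z\ne0,\ |h+Z-t|\le1]+\Pr[Z\ne0]\,\mathbf 1[|h-t|\le1]=O\big(q^{\max\{1,|t-h|-1\}}\big)=O(q\,g(t-h)).
$$

So we can take $d\tau^2=O(q)=O(\gamma)$. ∎

*Proof of Lemma 4.6.* Let $\xi=u-f$ and $V_t=\operatorname{Var}\xi[t]$. For every $z$ we have $\sum_{t=0}^ng(t-z)\le\min\{n+1,O(w)\}=O(m)$. By (5),

$$
V_t\le\tau^2\sum_zf[z]\,g(t-z)\le\tau^2,\qquad \sum_tV_t\le C'm\tau^2
$$

for a constant $C'$. Likewise, the quantity $V$ of Fact A.1 is $O(m\tau^2)$ for the $\ell_1$ norm. For the $\ell_2$ and $\ell_\infty$ norms it is at most $\tau^2$, since their dual balls lie in the $\ell_2$ ball. We now bound the three means.

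**Bounding $\mathbb E\|\xi\|_1$.** By subadditivity of the square root,

$$
\mathbb E\|\xi\|_1\le\sum_t\sqrt{V_t}\le\tau\sum_b\sqrt{F_b}\,\sum_{t=0}^n\ \max_{z\in[bw,(b+1)w)}\sqrt{g(t-z)}=O(\tau mS).
$$

**Bounding $\mathbb E\|\xi\|_2$.** This is at most $(\sum_tV_t)^{1/2}=O(\tau\sqrt m)$.

**Bounding $\mathbb E\|\xi\|_\infty$.** Let $0<\lambda\le d/b_\infty$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E\cosh(\lambda\xi[t])\le e^{\lambda^2V_t}$. Using convexity twice,

$$
\cosh(\lambda\,\mathbb E\|\xi\|_\infty)-1\le\sum_t(e^{\lambda^2V_t}-1)\le\sum_t\frac{V_t}{\tau^2}(e^{\lambda^2\tau^2}-1)\le C'm\,e^{\lambda^2\tau^2}.
$$

With $\Gamma_0=\ln(2+2C'm)=O(\omega_\infty^2)$, it follows that $\mathbb E\|\xi\|_\infty\le\Gamma_0/\lambda+\lambda\tau^2$. Choosing $\lambda=\min\{\sqrt{\Gamma_0}/\tau,\ d/b_\infty\}$ gives $\mathbb E\|\xi\|_\infty\le2\tau\sqrt{\Gamma_0}+b_\infty\Gamma_0/d$.

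Finally, apply Fact A.1 to each norm with $b=b_p/d$ and $\Gamma=L+1$. The total failure probability is at most $3\eta/e^2\le\eta$. ∎

## C Proofs for Section 5

*Proof of Lemma 5.1 for the Laplace mechanism.* Use the embedding $J_\ell=H_\ell\in[0..M-1]$, and write $\mu=\mu_\varepsilon$. The sketch is a function of the independent pairs $(B_\ell,H_\ell+Z_\ell)$. Given $B_\ell=b$, the second component has law

$$
\nu_0(y)+\frac1M\sum_i\theta_{b,i}\nabla^2\mu(y-3i-1),\qquad\text{where }\ \nu_0(y)=\frac1M\sum_{x=0}^{M-1}\mu(y-x).
$$

Since $\varepsilon M\le3$, we have $\nu_0(y)\ge e^{-3}\mu(y-3i-1)$ for every $i$. Bounding KL by $\chi^2$ and using orthogonality,

$$
\mathbb E_\Theta\,\mathrm{KL}(P_\Theta\|P_0)\le\frac{e^3d\,\mathbb E\|\Theta\|_2^2}{KM^2}\sum_z\frac{(\nabla^2\mu(z))^2}{\mu(z)}.
$$

By Fact 3.1, the last sum equals $\gamma^{-2}(1/\mu(0)-1)=O(\varepsilon^3)$. ∎

*Proof of Lemma 5.2.*

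**Decoding $\theta$.** For $x\in\mathbb R^{[0..n]}$ and $z\in[0..M-1]$, let $\bar x(b,z)=\sum_{i=0}^2x[3Mb+iM+z]$. Then $\|\bar x\|_p\le3\|x\|_p$, and $\bar f$ is the empirical distribution of the pairs $(B_\ell,H_\ell)$.

Summing variances gives $\mathbb E\|\bar f-\varphi_\theta\|_2\le1/\sqrt d$, and hence $\mathbb E\|\bar f-\varphi_\theta\|_1\le\sqrt{3N/d}$. Changing one pair changes either norm by at most $2/d$. By Fact A.2, with probability at least $1-\eta$,

$$
\|\bar f-\varphi_\theta\|_p\le\Delta,\qquad\text{for some }\Delta=O(\omega_p/\sqrt d).
$$

For $p=\infty$ we use the $\ell_2$ bound here. From the output $r$, define $\hat\theta_{b,i}=3N\bar r(b,3i)-1$. By (6), for every $\theta$,

$$
P_\theta\big[\|\hat\theta-\theta\|_p\le3N(3\delta+\Delta)\big]\ge1-2\eta.\tag{11}
$$

**The prior.** For $p=1,2$, let $\Theta$ be uniform on $\{\pm\alpha\}^N$, and put $\nu=N$ and $D=N/8$. For $p=\infty$, let $\Theta$ be uniform on the $2N$ signed unit vectors scaled by $\alpha$, and put $\nu=1$ and $D=\ln(2N)$. Both priors are orthogonal. Choose

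$$
\alpha=\tau k\sqrt{\frac{K(D+L)}{7\nu}} .
$$

The norm $\|\Theta\|_p$ always equals $\rho=\alpha\nu^{1/p}$. Substituting the parameters for each $p$ gives

$$
\rho/N=\Theta(\tau\omega_p),\qquad \alpha=O(m^{1-1/p}\tau\omega_p).
$$

Thus $\alpha\le1/2$ if $c_2$ is small. By (7), $\mathbb E_\Theta\mathrm{KL}(P_\Theta\|P_0)\le(D+L)/7$.

**Testing.** Suppose, for a contradiction, that $3N(3\delta+\Delta)\le\rho/4$. Let $P$ be the law of $(\Theta,r)$ with $r\sim P_\Theta$. Let $Q$ be its law with $r\sim P_0$ independent of $\Theta$. Let $E$ be the event $\|\hat\theta-\Theta\|_p\le\rho/4$.

By (11), $P(E)\ge7/8$. Applying (11) with $\theta=0$ gives $Q(E)\le2\eta\le1/8$, because $\|\hat\theta\|_p\le\rho/4$ excludes $E$.

We also have $Q(E)\le e^{-D}$. For $p=\infty$, at most one value of $\Theta$ lies within $\rho/4$ of $\hat\theta$. For $p=1,2$, the event $E$ forces $\hat\theta$ and $\Theta$ to have the same sign in all but $N/4$ coordinates. By Hoeffding's inequality, this has probability at most $e^{-N/8}$.

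Since $\frac38\ln8>\ln2$ and $\ln\frac1{2\eta}\ge L/2$, Fact A.5 gives

$$
\mathrm{KL}(P\|Q)\ge\frac12\ln\frac1{Q(E)}\ge\frac12\max\{D,L/2\}\ge\frac{D+L}6 .
$$

This contradicts $\mathrm{KL}(P\|Q)=\mathbb E_\Theta\mathrm{KL}(P_\Theta\|P_0)\le(D+L)/7$. Hence $3\delta+\Delta>\rho/(12N)=\Omega(\tau\omega_p)$, which proves the lemma. ∎

*Proof of Lemma 5.3.* We use the standard device of resampling from the posterior. In this proof, let $K=1$ for the first claim and $K=\lfloor(n+1)/3\rfloor$ for the second.

Draw $X,Y\in\{0,1\}^d$ and $B\in[0..K-1]^d$ uniformly and independently. Let $T=\mathcal A(X)$ and $r=\mathcal R(\mathcal U(T,Y+3B))$. Draw $X'$ from the conditional law of $X$ given $T$, using fresh randomness. Let $f$ and $f'$ be the profiles of $X+Y+3B$ and $X'+Y+3B$.

The tuples $(X,Y,B,r)$ and $(X',Y,B,r)$ have the same law. So (6) and updatability imply

$$
\Pr\big[\|f-f'\|_p>2\delta\big]\le2\eta.\tag{12}
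$$

By privacy, given $T$, $X$ and $X'_{<\ell}$, the bit $X'_\ell$ differs from $X_\ell$ with probability at least $1/(1+e^\varepsilon)\ge q/2$. Hence the Hamming distance $D$ between $X$ and $X'$ stochastically dominates $\mathrm{Bin}(d,q/2)$. By Fact A.3, $D\ge qd/4$ with probability at least $0.9$.

Condition on such a pair $(X,X')$. The variables $Y$ and $B$ remain independent and uniform. Therefore

$$
W_b=d\,(f-f')[3b+1]
$$

is a sum of independent uniform signs, one for each $\ell$ with $X_\ell\ne X'_\ell$ and $B_\ell=b$.

**First claim.** Let $L'=\lfloor\log_4\frac1{2\eta}\rfloor$, so that $1\le L'\le L$ and $L'=\Omega(L)$. As $D\ge16L'$, we can split the $D$ signs into $L'$ groups, each of size at least $\max\{16,D/(2L')\}$. By Fact A.4 and symmetry, $|W_0|\ge\frac14\sqrt{DL'/2}$ with probability at least $2\cdot4^{-L'}\ge4\eta$.

Removing the conditioning, $\|f-f'\|_p\ge|W_0|/d=\Omega(\sqrt{qL/d})$ with probability at least $3.6\,\eta$. The claim follows from (12).

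**Second claim.** Here $D\ge32K$. By Fact A.3, each $W_b$ has at least $D/(2K)\ge16$ terms with probability at least $0.9$. By Fact A.4, $|W_b|\ge\frac14\sqrt{D/(2K)}$ with probability at least $0.45$.

The fraction of indices $b$ with this property has mean at least $0.45$. It is therefore at least $1/5$ with probability at least $0.25/0.8>0.3$. Removing the conditioning, $\|f-f'\|_1=\Omega(\sqrt{qK/d})$ with probability at least $0.27>2\eta$. Since $K=\Omega(n)$, the claim follows from (12). ∎
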